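# A sharp condition for exact differentiation before the singularity of a time-varying gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear prescribed-time observers use a gain that tends to infinity at a time $T_c$. Sliding-mode terms can bring the error to zero before this singularity. We determine for which linear gains this is possible, at every order $n$, for noise-free signals with $|y^{(n+1)}|\le L(t)$ and $|\dot L|\le ML$. The added terms are required to be sublinear and to scale as those of Levant's differentiator. Such terms exist if and only if every mode $(T_c-t)^\nu$ of the linear observer has $\operatorname{Re}\nu\ge n+1$. For constant linear gains, they exist if and only if every pole has real part at most $-M$. When these inequalities are strict, we give the terms in closed form, with recursively chosen coefficients, and find the optimal growth exponent of the gain at convergence as a function of the initial error. At first order, we characterize the variable-gain designs that work with every convergent super-twisting tuning.

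## 1. Introduction

Levant's differentiator [2, 3] recovers the first $n$ derivatives of a signal in finite time, given a constant bound on $y^{(n+1)}$. For a variable bound $L(t)$ with bounded logarithmic derivative, Levant and Livne [4] obtained global convergence by adding linear and mixed terms; see also [5].

When the estimates are needed by a given time $T_c$, one may use terms of high degree [9, 10] or a time base generator (*TBG*), that is, a gain proportional to $1/(T_c-t)$. The linear observer of Holloway and Krstic [6] is of the second kind, and its error reaches zero only when the gain is infinite. Aldana-López et al. [1] combined a *TBG* with the first-order algorithm of [4]. Their error vanishes strictly before $T_c$, while the discontinuous term keeps the size $L(t)$. Later works treat arbitrary order [7, 8].

In these sliding-mode designs, the linear gains are an outcome of the construction. We reverse the order and ask: *given a linear observer, can sliding-mode terms make its error vanish before the singularity?* Simply adding a convergent super-twisting algorithm can fail (Example 1).

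The contribution is three-fold. First, we give a necessary and sufficient condition on the linear gains, at every order and including the boundary case. In the interior, the required terms are built from the successive derivatives of a characteristic polynomial. Second, we determine how fast the gain at convergence must grow with the initial error. Third, we obtain the exact admissible range of the parameter $\mathcal M$ of [1], which does not depend on $L$.

To our knowledge, the closest results are [4, 7, 8, 9]. They give sufficient conditions, with linear parts that are taken large enough, produced by a recursion, or produced by a change of time scale. In particular, for constant $L$, the transformation in [7, Remark 5] yields one point of our boundary, namely $p(s)=s^{n+1}$ in the notation below. Homogenization [15] also starts from a given linear observer, but does not retain it as the large-error behavior. Our condition is analogous to the spectral condition for stabilization by bounded controls [14].

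Section 2 states the problem and collects preliminaries. Section 3 contains the results and their proofs, Section 4 gives examples, and Section 5 concludes.

**Notation:** $\lfloor x\rceil^a=|x|^a\operatorname{sign}x$, and $\lfloor0\rceil^0=[-1,1]$. We write $r^\pm=\max\{\pm r,0\}$ and $N=n+1\ge2$. A real polynomial in $s$ of degree less than $N$ is identified with its coefficient vector, and $|\cdot|$ is the Euclidean norm. Primes denote derivatives with respect to the time $\tau$ of Section 2.2. The letter $C$ denotes a constant that may change from line to line.

## 2. Problem statement and preliminaries

### 2.1. Problem statement: exact completion of a linear differentiator

Fix $M\ge0$. An *envelope* is a positive, locally Lipschitz function $L$ on $[0,\infty)$ with $|\dot L|\le ML$. A signal $y$ is admissible if $y^{(n)}$ is locally Lipschitz and $|y^{(N)}|\le L$ almost everywhere. Consider
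$$w=z_0-y,\qquad \dot z_{i-1}=z_i-h_i(w,t),\quad i=1,\dots,N,\qquad z_N:=0,$$
with errors $e_i=z_{i-1}-y^{(i-1)}$ and correction terms
$$h_i(w,t)=k_i\kappa^iw+L\kappa^{i-N}\psi_i\big(\kappa^Nw/L\big).\tag{1}$$
We treat two regimes together.

- **(T)** $\kappa=1/(\alpha(T_c-t))$ on $I=[0,T_c)$, with $\alpha>0$. Set $\theta_j=j\alpha$.
- **(C)** $\kappa=1$ on $I=[0,\infty)$. Set $\theta_j=M$.

The choice $\psi_i(x)=\ell_i\lfloor x\rceil^{1-i/N}$ contributes Levant's term $\ell_iL^{i/N}\lfloor w\rceil^{1-i/N}$, which contains no $\kappa$. The algorithms of [1] and [4] have the form (1).

**Definition 1.** A *completion* of $k=(k_1,\dots,k_N)$ is a locally bounded Borel function $\psi:\mathbb R\to\mathbb R^N$ with $\psi(x)/x\to0$ as $|x|\to\infty$. It is *exact* if, for every envelope and every $R>0$, there is $t_R\in I$ with the following property: for all admissible signals, all solutions with $|e(0)|\le R$ vanish on $I\cap[t_R,\infty)$.

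In regime (T), this means convergence strictly before the singularity.

**Problem 1.** Determine which $k$ admit an exact completion, and construct one.

The answer involves the polynomials
$$\pi_i(s)=\prod_{j=1}^{N-i}(s-\theta_j),\qquad p=\pi_0+\sum_{i=1}^Nk_i\pi_i.\tag{2}$$
Let $\sigma$ be the largest real part of a root of $p$. In regime (C), the roots of $p$ are the poles of the linear observer shifted by $+M$. In regime (T), a root $\zeta$ corresponds to the mode $e_1=(T_c-t)^{N-\zeta/\alpha}$ of the linear observer.

Solutions are understood in the sense of Filippov [17]. All inclusions below are upper semicontinuous, with compact convex values and linear growth. Hence a locally bounded sequence of solutions has a subsequence converging locally uniformly to a solution, also when the parameters converge. We refer to this fact as *compactness*.

### 2.2. Time-scale transformation

As in [1], we use the time $\tau=\int_0^t\kappa$, which ranges over $[0,\infty)$.

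**Lemma 1.** *Let $x_i=\kappa^{N-i+1}e_i/L$, $X=\sum_ix_i\pi_i$ and $\Psi=\sum_i\psi_i\pi_i$. Let $x=x_1$, the coefficient of $s^{N-1}$ in $X$. Then*
$$X'=AX-\Psi(x)-rX+d,\qquad AX:=sX-xp,\tag{3}$$
*where $|d|\le1$ and*
$$-r_1e^{-\alpha\tau}\le r\le r_*+r_1e^{-\alpha\tau}.\tag{4}$$
*Here $(r_*,r_1)=(0,\alpha MT_c)$ in regime (T), and $(r_*,r_1)=(2M,0)$ in regime (C), where we put $\alpha=1$. The characteristic polynomial of $A$ is $p$.*

*Proof.* Put $x_{N+1}=d=-y^{(N)}/L$. Put $r=\dot L/(\kappa L)$ in regime (T), where $\dot\kappa=\alpha\kappa^2$ and $1/\kappa=\alpha T_ce^{-\alpha\tau}$. Put $r=M+\dot L/L$ in regime (C). Then (4) holds, and
$$x_i'=x_{i+1}+\theta_{N-i+1}x_i-k_ix-\psi_i(x)-rx_i.$$
Multiply by $\pi_i$, sum, and use $\pi_{i-1}=(s-\theta_{N-i+1})\pi_i$. Finally, $A$ is multiplication by $s$ modulo $p$. ∎

We will establish the following property, which implies exactness.

**(U)** For every $R$ there is a time after which all solutions of (3)–(4) with $|X(0)|\le R$ are zero.

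A solution is called *past-bounded* if it is defined and bounded on $(-\infty,0]$, with $0\le r\le r_*$.

### 2.3. Levant's differentiator and local convergence

Let $q_j$ be monic of degree $N-j$, and let
$$\Psi(x)=\sum_{j=1}^N\ell_j\lfloor x\rceil^{1-j/N}q_j.\tag{5}$$
Write $X=\sum_j\xi_jq_j$, so that $\xi_1=x$, and put $\xi_{N+1}=d$. For suitable constants $a_{ji}$, equation (3) is the case $\rho=1$ of
$$\Sigma_\rho:\qquad\xi_j'=\xi_{j+1}-\ell_j\lfloor\xi_1\rceil^{1-j/N}+\sum_{i\le j}\rho^{j-i+1}a_{ji}\xi_i-\rho r\xi_j.$$
Let $\|\xi\|=\max_j|\xi_j|^{1/(N-j+1)}$. The *rescaling* $\xi_j(\tau)\mapsto\varsigma^{-(N-j+1)}\xi_j(\varsigma\tau)$, with $\varsigma>0$, maps solutions of $\Sigma_\rho$ to solutions of $\Sigma_{\varsigma\rho}$. It divides $\|\xi\|$ by $\varsigma$.

The system $\Sigma_0$ is the error dynamics of Levant's differentiator. We call $\ell$ *convergent* if, for some $T>0$, all solutions of $\Sigma_0$ with $\|\xi(0)\|\le1$ satisfy $\|\xi(T)\|\le1/4$. This is equivalent to finite-time stability [13]. For $N=2$, the convergent pairs are characterized in [12]. They include all positive pairs with $\ell_2>1$ and $\ell_1^2>\ell_2+1$ [11], such as $(1.5,1.1)$.

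**Lemma 2.**

*(i) If $\Sigma_0$ has no nonzero past-bounded solution, then $\ell$ is convergent.*

*(ii) Let $\ell$ be convergent and $|r|\le\bar r$. There are $\delta,C>0$ such that every solution of $\Sigma_1$ with $\|\xi(\tau_0)\|\le\varsigma\le\delta$ satisfies $\|\xi\|\le C\varsigma$ after $\tau_0$ and vanishes after $\tau_0+C\varsigma$.*

*Proof.* (i) Suppose that the solutions starting in the unit ball are not uniformly bounded. Stop them when $\|\xi\|$ first reaches levels tending to infinity, rescale these levels to $1$, and shift the stopping times to $0$. The initial values now tend to zero. Compactness gives a nonzero past-bounded solution, where we extend by zero if the time intervals stay bounded. Hence the solutions are uniformly bounded. If $\|\xi(T)\|>1/4$ occurred for arbitrarily large $T$, shifting and compactness would again give a nonzero past-bounded solution.

(ii) We use the contraction argument of [13]. By compactness, for all small $\rho$, solutions of $\Sigma_\rho$ starting in the unit ball are uniformly bounded on $[0,T]$ and satisfy $\|\xi(T)\|\le1/2$. After rescaling, solutions of $\Sigma_1$ pass from the ball of radius $\varsigma$ to the ball of radius $\varsigma/2$ in time $\varsigma T$, and remain in the ball of radius $C\varsigma$ meanwhile. Iterate. ∎

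The argument for (ii) also shows that the solutions of $\Sigma_0$ still tend to zero after a small change of $\ell$ and of the bound on $d$.

**Lemma 3.** *Property (U) holds under the following three conditions.*

*(a) Near $X=0$, equation (3) coincides with a system $\Sigma_1$ with convergent $\ell$.*

*(b) There are a locally Lipschitz, radially unbounded function $Z\ge0$ and a number $Z_0$ such that $Z'\le-1+3r^-Z$ whenever $Z>Z_0$.*

*(c) Equation (3) has no nonzero past-bounded solution.*

*Moreover, (b) alone implies $Z\le Z_0$ along past-bounded solutions.*

*Proof.* Since $r^-$ is integrable, (b) gives $Z\le\max\{Z(X(0)),Z_0\}e^{3r_1/\alpha}$. Suppose that solutions with $|X(0)|\le R$ lie outside the neighborhood given by Lemma 2(ii) at arbitrarily late times. Shift these times to $0$. By (4) and compactness, we obtain a nonzero past-bounded solution, contrary to (c). Lemma 2(ii) then gives (U).

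For the last claim, if $r\ge0$ and $Z>Z_0$ at some time, then $Z$ grows at least linearly in backward time. ∎

## 3. Main results

### 3.1. A completion in closed form

**Theorem 1.** *In either regime, suppose that $\sigma\le0$ and that $dp/ds$ is Hurwitz. This holds, in particular, whenever $\sigma<0$. Let*
$$q_j=\frac{(N-j)!}{N!}\frac{d^jp}{ds^j}=\sum_{i\ge j}c_{ij}\pi_i.$$
*Take any $g_N>1$, and then take $g_{N-1},\dots,g_1$ successively large enough. Set $\ell_1=g_1$ and $\ell_j=g_j\ell_{j-1}^{(N-j)/(N-j+1)}$. Then*
$$h_i=k_i\kappa^iw+\sum_{j\le i}c_{ij}\,\ell_j\,\kappa^{i-j}L^{j/N}\lfloor w\rceil^{1-j/N}\tag{6}$$
*is an exact completion and satisfies (U). In regime (T), the choice of the $g_j$ does not depend on $M$ or $T_c$.*

*Proof.* The terms (6) correspond to (5). By the Gauss–Lucas theorem, the derivative of a Hurwitz polynomial is Hurwitz. Thus $q_1$ satisfies the hypothesis on $p$. We prove by induction on $N\ge1$ that *no $\Sigma_\rho$ with $\rho\ge0$ has a nonzero past-bounded solution*. The recursion on the gains follows the pattern of [3, 16].

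For $N=1$, we have $a_{11}\le0$, so $|\xi_1|$ decreases at rate at least $g_1-1>0$ wherever it is nonzero. The claim follows.

Let $N\ge2$, and let $g_2,\dots,g_N$ be given by the induction hypothesis for $q_1$. Write $\xi=(x,\eta)$ and $v=g_1\lfloor x\rceil^{1-1/N}$, with $g_1\ge1$. Then $\Sigma_1$ reads
$$x'=\eta_1-v+(a-r)x,\qquad\eta'=H\eta+bx-\Phi(v)-r\eta+d\,(0,\dots,0,1)^T.\tag{7}$$
Here $a=a_{11}\le0$ is the mean of the roots of $p$, and $b$ is a constant vector. The matrix $H$ represents multiplication by $s$ modulo $q_1$ in the basis $q_2,\dots,q_N$, so it is Hurwitz. The function $\Phi$ is the injection (5) already chosen for $q_1$. It does not depend on $g_1$, and
$$|\Phi(v)|\le C(1+|v|^\gamma),\qquad\gamma=1-\tfrac1{N-1}.$$

*Step 1: a passive quadratic form.* Let $\zeta_j$ be the distinct roots of $p$, with multiplicities $m_j$. Those on the imaginary axis are simple, because $q_1$ is Hurwitz. Define
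$$\frac Xp=\sum_j\sum_{l=1}^{m_j}\frac{u_{jl}}{(s-\zeta_j)^l},\qquad Q(X)=\sum_j\frac N{m_j}\sum_{l=1}^{m_j}|\operatorname{Re}\zeta_j|^{-2(l-1)}|u_{jl}|^2,$$
with $0^0=1$. Let $\langle\cdot,\cdot\rangle$ be the real inner product associated with $Q$.

The operator $A$ sends $u_{jl}$ to $\zeta_ju_{jl}+u_{j,l+1}$, where $u_{j,m_j+1}=0$. The weights and the Cauchy–Schwarz inequality give $\langle X,AX\rangle\le0$. Since $q_1/p=\sum_j(m_j/N)/(s-\zeta_j)$, we also have
$$\langle X,q_1\rangle=\sum_ju_{j1}=x.$$
In particular, $Q(q_1)=1$, and hence $Q(X)\ge x^2$.

*Step 2: a bound independent of $g_1$.* All constants in this step are independent of $g_1$. Let $W=\eta^TP\eta$, where $H^TP+PH=-3\,\mathrm{Id}$. Let $J=\frac N{2N-1}xv$, the primitive of $v$ with respect to $x$, as in Popov's criterion. Along (7), for some $C_1>0$,
$$\begin{aligned}
Q'&\le-2xv+C|\xi|(1+|v|^\gamma)-2rQ,\\
W'&\le-2|\eta|^2+C_1x^2+C(1+|v|^{2\gamma})-2rW,\\
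J'&\le\tfrac12\eta_1^2-\tfrac12v^2-(2-\tfrac1N)rJ.
\end{aligned}$$
Set $Z=Q^{1+1/(2N)}+(W+J)/C_1$. Since $Q^{1/(2N)}xv\ge x^2$,
$$Z'\le-x^2-\frac{3|\eta|^2+v^2}{2C_1}+C|\xi|^{1+1/N}(1+|v|^\gamma)+C(1+|v|^{2\gamma})+3r^-Z.$$
We have $1+1/N+\gamma<2$ and $2\gamma<2$. Young's inequality therefore gives, for some $c_0>0$,
$$Z'\le-c_0(|\xi|^2+v^2)+C+3r^-Z.$$
Moreover, $Q^{1+1/(2N)}\le Z\le C(1+|\xi|^2+v^2)^2$. Hence condition (b) of Lemma 3 holds with $Z_0$ independent of $g_1$.

It follows that past-bounded solutions of $\Sigma_1$ satisfy $\|\xi\|\le R_0$, with $R_0$ independent of $g_1$. By rescaling, those of $\Sigma_\rho$ with $\rho>0$ satisfy $\|\xi\|\le R_0/\rho$.

*Step 3: the limit $g_1\to\infty$.* Suppose that the claim fails along a sequence $g_1\to\infty$. Rescale the corresponding solutions so that $\sup\|\xi\|=1$. By Step 2, their parameters satisfy $\rho\le R_0$. Shift time so that $\|\xi(0)\|\ge1/2$.

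The first equation is
$$x'=\eta_1-v+\rho(a-r)x,\qquad|\eta_1|\le1.$$
If $|v|>1$ at some time, then $|x|$ grows at least linearly in backward time. Thus $|v|\le1$, and $x\to0$ uniformly along the sequence. The functions $\eta$ are then uniformly Lipschitz. Pass to a subsequence on which $\rho\to\bar\rho$ and $\eta\to\bar\eta$ locally uniformly. Then $\bar\eta(0)\ne0$.

On any compact interval, substituting the first equation and integrating by parts gives
$$\int(v-\eta_1)^2=\big[\eta_1x-J\big]-\int\eta_1'x+\int\rho(a-r)x\,(v-\eta_1)\longrightarrow0.$$
Along a further subsequence, $v\to\bar\eta_1$ almost everywhere, and $r$, $d$ and the selections of $\lfloor v\rceil^0$ converge weakly-$*$. The limit of these selections belongs to $\lfloor\bar\eta_1\rceil^0$ almost everywhere.

Therefore $\bar\eta$ is a nonzero past-bounded solution of the system $\Sigma_{\bar\rho}$ associated with $q_1$. This contradicts the induction hypothesis and proves the claim.

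*Step 4: conclusion.* The case $\rho=0$ and Lemma 2(i) give condition (a) of Lemma 3. Step 2 gives (b), and the case $\rho=1$ gives (c). The choice of the $g_j$ involved only $p$ and $r_*$, and $r_*=0$ in regime (T). ∎

**Remark 1.** Use (6) in regime (T) until $T_c$, and a differentiator (6) of regime (C) afterwards. By Lemma 2(ii), the error remains zero after the switch. This gives a predefined-time exact differentiator of order $n$. If $|e(0)|\le R$, the switch can already be made at $t_R$, where $\kappa$ is finite.

### 3.2. The sharp condition

**Theorem 2.** *In either regime, $k$ admits an exact completion if and only if $\sigma\le0$. If $\sigma>0$ in regime (T), then for every completion, envelope and admissible signal there are initial errors for which $e(t)\ne0$ on all of $[0,T_c)$.*

*Proof. Necessity.* In regime (T), every envelope gives $\int_0^\infty|r|\le MT_c$. In regime (C), take $L=e^{-Mt}$, so that $r=0$.

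Choose $\beta<\sigma$ such that $2\beta$ is not a sum of two roots of $p$. There is a symmetric $P$ with
$$(A-\beta)^TP+P(A-\beta)=\mathrm{Id}.$$
Testing this identity on an eigenvector whose eigenvalue has real part $\sigma$ shows that $V=X^TPX$ takes positive values.

Since $\Psi$ is sublinear, there is $Y_0>0$ such that $V'\ge2(\beta-r)V$ for $|X|\ge Y_0$. Suppose that $V(X(0))>0$ and that $|X|$ first descends to $Y_0$ at time $\tau^*$. Then
$$V(X(0))\le Ce^{-2\beta\tau^*}.\tag{8}$$
If $\sigma>0$, take $\beta>0$. Solutions with $V(X(0))$ large enough then never reach the ball of radius $Y_0$.

*Sufficiency.* Let $\sigma\le0$. We shift the roots of $p$ to the left by an amount that decays very slowly with the error. The idea is borrowed from low-gain scheduling [18].

For $0<\epsilon\le1$, the polynomial $p_\epsilon(s)=p(s+\epsilon)$ is Hurwitz. Let $A_\epsilon X=sX-xp_\epsilon$, and solve $A_\epsilon^TP_\epsilon+P_\epsilon A_\epsilon=-\mathrm{Id}$. The matrix $P_\epsilon$ is rational in $\epsilon$, without poles in $(0,1]$, and $A_\epsilon$ is bounded. So there are $m,c_0>0$ such that
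$$P_\epsilon\ge c_0\,\mathrm{Id},\qquad|P_\epsilon|+|dP_\epsilon/d\epsilon|\le C\epsilon^{-m}.$$

For parameters $B\ge e^e$ and $D\ge1$, set
$$\Lambda(u)=\log\max\{B,u/D\},\qquad\epsilon(u)=1/\log\Lambda(u).$$
Then $u|d\epsilon/du|\le1/\Lambda(u)$. We also have
$$u\,|\epsilon(u)-\epsilon(Y)|\le Y/\Lambda(Y),\qquad0<u\le Y.\tag{9}$$
To see this, let $\lambda=\log(Y/u)$. If $\lambda\le\Lambda(Y)/2$, then $|\epsilon(u)-\epsilon(Y)|\le\lambda/\Lambda(u)\le2\lambda/\Lambda(Y)$, and $2\lambda e^{-\lambda}<1$. Otherwise, $u\le Ye^{-\Lambda(Y)/2}\le Y/\Lambda(Y)$, and $0<\epsilon\le1$.

Let $\Psi_0$ be the completion given by Theorem 1 for $p_{\epsilon(0)}$. It depends on $B$ but not on $D$. Define
$$\Psi(x)=x\big(p_{\epsilon(|x|)}-p\big)+\Psi_0(x).$$
This is a completion for $p$. For $|x|\le D$, equation (3) coincides with the system of Theorem 1 for $p_{\epsilon(0)}$. Thus condition (a) of Lemma 3 holds.

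Let $Z=X^TP_{\epsilon(|X|)}X$ and $\Lambda=\Lambda(|X|)$. By (9), replacing $p_{\epsilon(|x|)}$ by $p_{\epsilon(|X|)}$ changes the right-hand side of (3) by at most $C|X|/\Lambda$. The derivative of $\epsilon(|X|)$ is at most $|X'|/(|X|\Lambda)$ in modulus. Consequently,
$$Z'\le-|X|^2+C(\log\Lambda)^m\Big(\frac{|X|^2}\Lambda+|X|\big(1+|\Psi_0(x)|\big)\Big)+2r^-Z,$$
with $C$ independent of $B$ and $D$.

Fix $B$ so that $C(\log\Lambda)^m/\Lambda\le1/4$ for all $\Lambda\ge\log B$. This fixes $\Psi_0$, which is $O(1+|x|^{1-1/N})$. Since $\Lambda\le\log\max\{B,|X|\}$, there is $Y_0\ge2$, independent of $D$, such that
$$Z'\le-\tfrac12|X|^2+2r^-Z\qquad\text{for }|X|\ge Y_0.$$
On $|X|\le Y_0$ we have $Z\le Z_0$, with $Z_0$ independent of $D$. Thus condition (b) holds.

Finally, take $D\ge\sqrt{Z_0/c_0}$. Past-bounded solutions satisfy $Z\le Z_0$, hence $|x|\le D$. They therefore solve the system of Theorem 1 for $p_{\epsilon(0)}$, and are zero. This is condition (c). ∎

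**Remark 2.** If $\sigma\le0$, the coefficients of $p$ are nonnegative. In regime (C), every exact differentiator (1) therefore has $k_i\ge\binom NiM^i$. The choice $p=s^N$ attains all these bounds at once. In regime (T), the smallest possible first gain is $k_1=\alpha N(N+1)/2$.

**Remark 3.** The necessity part concerns the class (1). It does not apply to superlinear corrections [9, 10], or to designs whose discontinuous gain also tends to infinity.

### 3.3. The gain at convergence

**Theorem 3.** *In regime (T), fix an envelope and an exact completion. Let $t_R$ be the least time in Definition 1. Then*
$$\liminf_{R\to\infty}\frac{\log\kappa(t_R)}{\log R}\ge\frac\alpha{|\sigma|},$$
*where the right-hand side is $+\infty$ if $\sigma=0$. If $\sigma<0$ and (U) holds, as it does for (6), then $\kappa(t_R)=R^{\alpha/|\sigma|+o(1)}$.*

*Proof.* Recall that $\log\kappa=\alpha\tau-\log(\alpha T_c)$. Take $\beta<\sigma\le0$ as in (8), and initial errors of norm $R$ along a ray on which $V>0$. Then $\tau^*\ge|\beta|^{-1}\log R-C$. Let $\beta\uparrow\sigma$ to obtain the lower bound.

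For the upper bound, take $\sigma<\beta<0$ and $P>0$ with $(A-\beta)^TP+P(A-\beta)=-\mathrm{Id}$. Outside a fixed ball, $V=X^TPX$ satisfies $V'\le2(\beta-r)V$. Solutions reach this ball by time $|\beta|^{-1}\log R+C$. Condition (4) is preserved by forward shifts, so by (U) they vanish a bounded time later. Let $\beta\downarrow\sigma$. ∎

### 3.4. First-order differentiators

For $n=1$, the gains need not be large. Consider
$$p=s^2+p_1s+p_2,\qquad\Psi(x)=\ell_1\lfloor x\rceil^{1/2}(s+c)+\ell_2\lfloor x\rceil^0.\tag{10}$$
Formula (6) is the case $c=p_1/2$.

**Theorem 4.** *In either regime, the completion (10) is exact for every convergent pair of positive gains $(\ell_1,\ell_2)$ if and only if $p_1\ge0$, $p_2\ge0$ and $c\ge0$. In that case it satisfies (U).*

*Proof.* Write $X=xs+\eta$. Equation (3) becomes
$$x'=\eta-\ell_1\lfloor x\rceil^{1/2}-(p_1+r)x,\qquad\eta'=-G(x)-r\eta+d,\tag{11}$$
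where $G(x)=\ell_2\lfloor x\rceil^0+c\ell_1\lfloor x\rceil^{1/2}+p_2x$.

*Necessity.* If $p_1<0$ or $p_2<0$, then $\sigma>0$ and Theorem 2 applies. If $c<0$, take $\ell_2=1.1$ and $\ell_1$ large, which is a convergent pair. Then $G$ has a positive zero, so (11) has a nonzero equilibrium for $r=d=0$. The value $r=0$ occurs for constant $L$ in regime (T), and for $L=e^{-Mt}$ in regime (C).

*Sufficiency.* We adapt the majorant curves of [2, 12]. A convergent pair has $\ell_2>1$, since otherwise $d=\ell_2$ gives nonzero equilibria of $\Sigma_0$. Choose $\varepsilon\in(0,\ell_1)$ so that $\ell_2>\Delta:=1+\varepsilon$, and so that the solutions of $\Sigma_0$ with gains $(\ell_1-\varepsilon,\ell_2)$ and $|d|\le\Delta$ tend to zero.

*Step 1: reduction to $r\ge0$.* The energy $E=\eta^2/2+\int_0^xG$ satisfies $E'\le\sqrt{2E}+2r^-E$. Hence $|\eta|+|x|^{1/2}\le C(1+\tau)$, uniformly for bounded initial data. By (4), after a uniform time we have $r^-(|\eta|+|x|^{1/2})\le\varepsilon$. From then on, the solution satisfies
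$$x'=\eta-\tilde\ell\lfloor x\rceil^{1/2}-(p_1+\tilde r)x,\qquad\eta'=-G(x)-\tilde r\eta+\tilde d,\tag{12}$$
with $|\tilde\ell-\ell_1|\le\varepsilon$, $0\le\tilde r\le r_*+r_1$ and $|\tilde d|\le\Delta$.

It suffices to show that no solution of (12) avoids a neighborhood of the origin forever. Compactness then makes the entrance times uniform on bounded sets, and Lemma 2(ii) gives (U).

*Step 2: comparison arcs.* Let $\ell=\min\{\ell_1-\varepsilon,\sqrt{2(\ell_2+\Delta)}\}$. For $x>0$, put $u=\sqrt x$ and $\omega=\eta-\ell u$, and consider
$$x'=\omega,\qquad\eta'=-G+\Delta\operatorname{sign}\omega.$$
In the time $\int d\tau/(2u)$, we have $\dot u=\omega$ and
$$\ddot u+\ell\dot u+2u\big(G(u^2)-\Delta\operatorname{sign}\dot u\big)=0.$$
The orbit through $(u,\dot u)=(a,0)$, with $a>0$, reaches $u=0$ transversally in both time directions. Backward, this follows from concavity. Forward, it follows from Sturm comparison, because $2(G+\Delta)>\ell^2/4$.

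Let $\omega_+(u)$ and $\omega_-(u)$ be the speeds $|\dot u|$ on the rising and falling branches. They satisfy
$$\tfrac12\,\frac{d\omega_\pm^2}{du}=\mp\ell\omega_\pm-2u(G\mp\Delta),\qquad\omega_\pm(a)=0.\tag{13}$$
The end speeds $S_\pm(a)=\omega_\pm(0)$ are continuous in $a$ and tend to zero with $a$. Since $\eta$ decreases along the arc, $S_+(a)>\ell a$. Integrating (13) gives
$$\tfrac12\big(S_+^2-S_-^2\big)=\ell\int_0^a(\omega_++\omega_-)\,du-2\Delta a^2.\tag{14}$$

We claim that $S_-(a)<S_+(a)$. First let $G\equiv\ell_2$ on $x>0$.

- If $\ell=\ell_1-\varepsilon$ and the claim failed, scaled and reflected copies of the arc would form a nonconvergent solution, contrary to the choice of $\varepsilon$.
- If $\ell^2=2(\ell_2+\Delta)$, then (13) gives $S_-^2<2(\ell_2+\Delta)a^2=\ell^2a^2<S_+^2$.

Otherwise $G>\ell_2$ on $x>0$. Near $u=a$, both speeds strictly exceed those for $G\equiv\ell_2$, because $\omega_\pm^2\sim4a(G(a^2)\mp\Delta)(a-u)$. At a largest contact point in $(0,a)$, the difference of the squared speeds would have negative derivative by (13), which is impossible. Both speeds are therefore larger throughout $(0,a)$, and the claim follows from (14).

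*Step 3: the arcs are barriers.* Each arc is a graph $x=\Gamma(\eta)$ with slope $-\omega/K$, where $K=G-\Delta\operatorname{sign}\omega>0$. At its points with $x>0$, equation (12) gives
$$\big(x-\Gamma(\eta)\big)'\le\frac{\omega\tilde d-\Delta|\omega|}K-\tilde r\Big(x+\frac{\omega\eta}K\Big)\le0.$$
Indeed, $\omega\eta\ge0$ if $\omega\ge0$, and $\omega\eta\ge-\ell^2x/4\ge-Kx/2$ if $\omega<0$. The right-hand side of (12) is locally Lipschitz in $x>0$. By Gronwall's inequality, no solution crosses an arc outward while $x>0$. The same holds for $x<0$ by symmetry.

*Step 4: conclusion.* Suppose that a solution of (12) avoids a neighborhood of the origin forever. The zeros of $x$ are then transversal. There are infinitely many of them. Indeed, if $x>0$ eventually, then $\eta'\le-(\ell_2-\Delta)-\tilde r\eta$ forces $\eta$, and hence $x'$, below a negative constant. The case $x<0$ is symmetric.

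Let $v_j$ be the value of $|\eta|$ at the $j$th zero, and let $a_j$ be the largest solution of $S_+(a)=v_j$. Applying Step 3 with $a\downarrow a_j$ gives
$$v_{j+1}\le S_-(a_j)<v_j.$$
The $v_j$ are bounded away from zero, so the $a_j$ lie in a compact subset of $(0,\infty)$. There $S_+-S_-$ has a positive minimum. Thus $v_j\to-\infty$, a contradiction. ∎

## 4. Examples and state-of-the-art comparison

The following examples are exact calculations.

**Example 1.** In regime (T) with $\alpha=1$, consider the leading terms of the observer of [6] used in [1, Example 1]. They are $k_1=2(m+2)$ and $k_2=(m+1)(m+2)$, which give $p=(s+m)(s+m+1)$. An exact completion exists if and only if $m\ge0$. For $m=1$, Theorem 4 shows that
$$h_1=6\kappa w+1.5L^{1/2}\lfloor w\rceil^{1/2},\qquad h_2=6\kappa^2w+3.75\,\kappa L^{1/2}\lfloor w\rceil^{1/2}+1.1L\lfloor w\rceil^0$$
is exact before $T_c$ for every envelope.

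The middle term of $h_2$ cannot be omitted. Without it, for $L=1$ and $\ddot y=-0.85$, the error dynamics has the solution
$$e_1=\tfrac14(T_c-t)^2,\qquad e_2=\tfrac74(T_c-t),$$
which vanishes only at the singularity.

**Example 2.** The algorithm of [1] on $[0,T_c)$, with gains $\lambda_0,\lambda_1,\mu_0,\mu_1$ and parameter $\mathcal M>0$, has the form (10) with $(\ell_1,\ell_2)=(\lambda_1,\lambda_0)$ and
$$p=(s-\vartheta)^2+\mu_1\mathcal M(s-\vartheta)+\mu_0\mu_1\mathcal M^2,\qquad c=\mu_0\mathcal M-\vartheta,$$
where $\vartheta=2\alpha$. The first-order algorithm of [4], run with parameter $\mathcal M$, is given by the same formulas in regime (C) with $\vartheta=M$. By Theorem 4, either algorithm is exact for all convergent pairs if and only if
$$\mu_0\mathcal M\ge\vartheta\qquad\text{and}\qquad\mu_1\mathcal M\ge2\vartheta.$$
If the second inequality fails, no choice of $\lambda_0,\lambda_1$ works. Thus the Hurwitz condition on $s^2+\mu_1s+\mu_0\mu_1$, as recalled in [1, Theorem 1], is not sufficient by itself.

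The values used in [1] are $(\lambda_1,\lambda_0,\mu_1,\mu_0)=(1.5,1.1,3,2)$. With them, the error vanishes before the singularity, for all initial errors, if and only if
$$\mathcal M\ge\tfrac43\alpha.$$
The sufficient condition of [1] has to be computed for each envelope, and it always requires $\mathcal M\ge2\alpha$. For $\mathcal M>4\alpha/3$, Theorem 3 gives
$$\kappa(t_R)=R^{2\alpha/(3\mathcal M-4\alpha)+o(1)}.$$
The exponent is $1/7$ for the tuning of [1, Example 1], and $1/3$ for that of [1, Example 2].

**Example 3.** In regime (T), let $n=2$, $\alpha=1$ and $p=(s+1)^3$. Formula (6) gives
$$\begin{aligned}
h_1&=9\kappa w+\ell_1L^{1/3}\lfloor w\rceil^{2/3},\\
h_2&=19\kappa^2w+5\ell_1\kappa L^{1/3}\lfloor w\rceil^{2/3}+\ell_2L^{2/3}\lfloor w\rceil^{1/3},\\
h_3&=8\kappa^3w+4\ell_1\kappa^2L^{1/3}\lfloor w\rceil^{2/3}+2\ell_2\kappa L^{2/3}\lfloor w\rceil^{1/3}+\ell_3L\lfloor w\rceil^0.
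\end{aligned}$$
With $\ell$ chosen as in Theorem 1, this differentiator is exact before $T_c$ for every $M$, and $\kappa(t_R)=R^{1+o(1)}$.

## 5. Conclusion

A linear differentiator admits an exact sublinear completion of the form (1) precisely when the polynomial (2) has no root with positive real part. When this polynomial is Hurwitz, its derivatives provide the completion, and its rightmost root determines the growth of the gain at convergence.

For $n\ge2$, we have not given numerical thresholds for the gains $g_j$. The boundary construction of Theorem 2 is an existence proof rather than a practical tuning. Measurement noise is not treated, and the limitations of singular gains described in [19] still apply. It remains open whether (6) covers every boundary case, and whether one vector $\ell$ can serve all Hurwitz polynomials $p$, as it does for $n=1$.
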